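\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{When Can Stable Bayesian Optimisation Converge?\\ A Kernel Criterion and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable Bayesian optimisation seeks the best input at which no perturbation of size $B$ moves the objective by more than $A$. We determine when the experiments themselves can be made to converge to such an input, and how fast. For a completely monotone isotropic kernel with spectral density $S$, convergent algorithms exist if and only if $\int_1^\infty \rho^{-2}\log(1/S(\rho))\,d\rho=\infty$. All Mat\'ern kernels fail this test: every algorithm then fails to converge on almost every draw for which the stability constraint binds. The RBF and rational quadratic kernels pass it, but on almost every such draw convergence is slower than any polynomial. For the RBF kernel, the best bound on the number of experiments with loss above $\eps$ that can hold for all $\eps$ at once is
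\[
\exp\Big((4+o(1))\frac{\log^2(1/\eps)}{\log\log(1/\eps)}\Big).
\]
We also find the exact constant for the rational quadratic kernel, and extend the criterion and the rates to adversarially robust optimisation of smooth objectives.
\end{abstract}

\section{Introduction}

An optimiser that tunes a production process has two jobs. It must find a good setting, and it should stop running the process at bad ones. In ordinary Bayesian optimisation these jobs are compatible, because the information needed to refine an optimum is found next to it. When inputs cannot be set precisely, a good setting must also be stable. Shilton et al.\ \cite{Shi} formalised this as $(A,B)$-stability, and proposed acquisition functions that use derivatives of the Gaussian process model to direct the experiments towards stable maxima.

However, whether a point is stable depends on the objective up to a distance $B$ away, where the process may be poor or unstable. An optimiser whose experiments settle down stops looking there, and can only extrapolate. A symptom of this is reported in \cite{Shi}: one acquisition function kept testing a single point, and its stability scores stopped improving. That paper gives no convergence guarantee. It is natural to ask whether any acquisition function could have one.

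We answer this question in three steps. First we show that convergence is possible exactly when the kernel satisfies a classical quasi-analyticity condition (theorem \ref{th:crit}), which excludes every Mat\'ern kernel. Second we show that, even with the RBF and rational quadratic kernels, a binding stability constraint almost surely rules out polynomial convergence (theorem \ref{th:poly}). Third we give an algorithm and a lower bound that match for both kernels, including the constant in the exponent (theorem \ref{th:rate}). For the RBF kernel, the best achievable rate for the loss of experiment $t$ is
\[
\exp\Big(-\sqrt{(\tfrac18+o(1))\log t\,\log\log t}\Big).
\]
The results hold in every dimension, and the lower bounds apply to all adaptive, randomised algorithms.

\subsection{Notation}

The Euclidean norm on $\R^n$ and $\mathbb C^n$ is $|\cdot|$. The first coordinate vector is $e_1$, and we split $x=(x_1,x')$. The reproducing kernel Hilbert space is $\HH$, with norm $\|\cdot\|_\HH$. We write $L=\log(1/\eps)$. The letter $C$ denotes a constant that may change from line to line. It may depend on the problem parameters, including $n$, and on anything declared fixed, but never on an accuracy, a time or a polynomial degree.

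\section{Background}

At iteration $t$ a Bayesian optimiser selects $x_t$ and observes $f(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. Usually $x_t$ maximises an acquisition function such as GP-UCB \cite{Sri}. Here an \emph{algorithm} is any measurable rule that selects $x_t$ from the past data and a random seed, and that runs forever.

\subsection{Gaussian Processes and Continuation}

Let $K(x,y)=\kappa(\frac12|x-y|^2)$, where $\kappa$ is continuous and completely monotone, $\kappa(0)=1$ and $\kappa(\infty)=0$. By Bernstein's theorem, $\kappa(r)=\int e^{-tr}d\mu(t)$ for a probability measure $\mu$ on $(0,\infty)$. So $K$ has spectral density $S(|\xi|)$, where
\[
S(\rho)=\int(2\pi t)^{-n/2}e^{-\rho^2/2t}\,d\mu(t)
\]
is positive and decreasing. If $\ph(x)=\int\hat\ph(\xi)e^{i\xi\cdot x}d\xi$, then $\|\ph\|_\HH^2=\int|\hat\ph(\xi)|^2/S(|\xi|)\,d\xi$ and $|\ph(x)|\le\|\ph\|_\HH$. Define
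\[
J=\int_1^\infty\frac{\log(1/S(\rho))}{\rho^2}\,d\rho .
\]
Our main examples are in table \ref{tab}. By rescaling we give the RBF kernel unit length-scale. We need two facts of a classical kind.

\begin{lemma}\label{lem:uc}
(a) If $J=\infty$, a function in $\HH$ that vanishes on a ball is zero.

(b) If $J<\infty$ and $Z_0,Z_+,Z_-$ are disjoint compact sets, then some $\ph\in\HH$ with $|\ph|\le1$ equals $0$, $1$, $-1$ on them, respectively.
\end{lemma}

\begin{lemma}\label{lem:an}
For the following kernels, almost every draw $f\sim\mathcal{GP}(0,K)$ has a holomorphic extension that satisfies, for some finite $F$,
\begin{equation}\label{eq:growth}
\begin{array}{ll}
\text{RBF:}&|f(z)|\le Fe^{2|z|^2}\ \text{ on }\mathbb C^n,\\
\text{rational quadratic:}&|f(z)|\le F(1+|z|)^n\ \text{ on }|\im z|<a'.
\end{array}
\end{equation}
Here $a'$ is any fixed number below $a=\sqrt\theta/2$. The same holds for every $f$ with $\|f\|_\HH\le G$, with $F$ independent of $f$.
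\end{lemma}

\begin{proof}
Both lemmas are proved in appendix \ref{app:cont}.
\end{proof}

\section{Problem Statement}

Fix $A,B>0$ and a domain $\X$. Let
\[
\omega_f(x)=\max_{|\delta|\le B}|f(x+\delta)-f(x)|,\qquad
V_f(A)=\max\{f(x):x\in\X,\ \omega_f(x)\le A\},
\]
with $\max\emptyset=-\infty$. The point $x$ is $(A,B)$-stable in the sense of \cite{Shi} if $\omega_f(x)\le A$. We abbreviate $V_f=V_f(A)$. If $\X$ has no stable point there is nothing to find, and every guarantee below is regarded as met.

An algorithm may evaluate anywhere in $\X^+=\{x+\delta:x\in\X,\,|\delta|\le B\}$. The \emph{loss} of an experiment at $x\in\X$ is
\[
\ell_f(x)=\min\big\{1,\ \max\{V_f-f(x),\ \omega_f(x)-A\}\big\},
\]
and $\ell_f=1$ outside $\X$. The loss is non-negative and vanishes exactly at the stable maxima. Let
\[
N_\eps=\#\{t\ge1:\ell_f(x_t)>\eps\}.
\]
The algorithm \emph{converges} if $\ell_f(x_t)\to0$, that is, if $N_\eps<\infty$ for all $\eps>0$. Our aim is to find when this can be achieved, and how slowly $N_\eps$ can grow.

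\subsection{Assumptions}

We assume throughout that:
\begin{enumerate}
\item $\X\subset\R^n$ is compact and convex, has diameter $M$, and contains a ball of radius $r_0>0$ about the origin.
\item $K$ is as in section 2.1, and $\mathcal{GP}(0,K)$ has continuous sample paths.
\item Either \textbf{(P)} $f\sim\mathcal{GP}(0,K)$, or \textbf{(H)} $f$ is fixed and $\|f\|_\HH\le G$.
\end{enumerate}
Both (P) and (H) are assumed in \cite{Shi}. We treat them as separate models, since a draw almost surely lies outside $\HH$. Under (P), probabilities include the draw of $f$.

\begin{table}
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||l|l|l|l|}
\hline
Kernel & $\log(1/S(\rho))\sim$ & $J$ & $\Phi(L)$ & $c^*$\\
\hline\hline
RBF, $e^{-|x-y|^2/2}$ & $\rho^2/2$ & $\infty$ & $L^2/\log L$ & $4$\\
\hline
Rat.\ quad., $(1+\frac{|x-y|^2}{\theta})^{-\beta}$ & $\sqrt\theta\,\rho$ & $\infty$ & $L^2$ & $2/\log\coth\frac{\pi B}{2\sqrt\theta}$\\
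\hline
Mat\'ern-$\nu$ & $(2\nu+n)\log\rho$ & finite & \multicolumn{2}{l|}{no convergent algorithm}\\
\hline
\end{tabular}
\caption{Standard kernels, with $\theta,\beta,\nu>0$. The optimal growth of $N_\eps$ is $\exp((c^*+o(1))\Phi(L))$, in the sense of theorem \ref{th:rate}.}
\label{tab}
\end{table}

\subsection{Related Work}

Acquisition functions for stability or input noise are proposed in \cite{Nog,Ngu,Shi,Fro}. The closest theory concerns the max--min objective $\min_{|\delta|\le B}f(x+\delta)$. Bogunovic et al.\ \cite{Bog} bound the error of the final recommendation, using an algorithm that deliberately evaluates at worst-case perturbations. Lower bounds appear in \cite{Bog,CS}, and Ma, Chen and Scarlett \cite{MCS} match them up to logarithms. Measured by the recommendation, robustness is thus essentially free. We show that it is very costly when measured by the experiments.

Bounding $N_\eps$ for all $\eps$ at once is the uniform-PAC criterion of Dann, Lattimore and Brunskill \cite{DLB}. Bounding every $\ell_f(x_t)$ is the last-iterate criterion of \cite{Liu}. For ordinary Gaussian process bandits, $N_\eps$ is the lenient regret studied by Cai, Gomes and Scarlett \cite{CGS}, and elimination keeps it finite. That a converging design can stop learning is well known in adaptive control \cite{LR}, and regret of order $T^{2/3}$ is familiar from partial monitoring \cite{KLK}.

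The integral $J$ is classical in harmonic analysis and prediction theory \cite{Koo,DM}. Continuation from small sets has entered Bayesian optimisation before, as an obstacle. Expected improvement is consistent for Mat\'ern kernels \cite{VB} and can be inconsistent for analytic ones \cite{Yar}. Here the roles are reversed. Our algorithm combines optimistic partitioning \cite{Bub} with polynomial extrapolation in the manner of \cite{DT,BDM}. To our knowledge, the convergence criterion, the almost sure lower bounds and the rates are new.

\section{The Cost of Stability}

In this section we single out the objectives for which stability matters and state our results. We then give the lemma on which the lower bounds rest.

\subsection{Binding and Slack Constraints}

\begin{definition}[Binding, slack]
The objective $f$ is \emph{binding} if $V_f(A)$ is finite,
\[
\liminf_{h\downarrow0}\frac{V_f(A)-V_f(A-h)}{h}>0
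\quad\text{and}\quad
\limsup_{h\downarrow0}\frac{V_f(A+h)-V_f(A)}{h}<\infty .
\]
It is \emph{slack} if $\omega_f<A$ at every stable maximum.
\end{definition}

The function $V_f(\cdot)$ is monotone, so it has a finite derivative at almost every $A$ where it is finite. At such $A$, binding just means $V_f'(A)>0$: tightening the tolerance costs something. No uniqueness or curvature of the optimum is assumed.

\subsection{Convergence and its Rate}

\begin{theorem}[Criterion]\label{th:crit}
(a) Let $J=\infty$. Under (P) or (H), for every $\alpha>0$ some algorithm converges with probability at least $1-\alpha$.

(b) Let $J<\infty$. Under (P), $f$ is binding with positive probability, and every algorithm satisfies
\[
\Pr(f\text{ is binding and the algorithm converges})=0 .
\]
Under (H) with $G$ large enough, every algorithm converges with probability zero on some $f$.
\end{theorem}

\begin{proof}
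Part (a) is proved in section \ref{sec:alg} and part (b) in appendix \ref{app:bind}.
\end{proof}

The rational quadratic kernel is set aside in \cite{Shi} because it makes the Taylor remainder bounds there ineffective, while Mat\'ern kernels are admitted. For convergence the preference is the opposite. Even so, the good kernels are slow.

\begin{theorem}[No polynomial rate]\label{th:poly}
Assume (P) and fix any algorithm.

(a) For the RBF and rational quadratic kernels, almost surely on the event that $f$ is binding,
\[
\limsup_{\eps\to0}\frac{\log N_\eps}{\log(1/\eps)}=\infty .
\]

(b) For these kernels, and for every kernel with $J<\infty$, if $R_T=o(T^{2/3})$ then
\[
\Pr\Big(f\text{ is binding and }\sum_{t\le T}\ell_f(x_t)\le R_T\Big)\to0 .
\]
\end{theorem}

\begin{proof}
The complete proof is in appendix \ref{app:bind}. It perturbs $f$ by an approximation to a power of $f-V_f$. This is nearly invisible at good points, but it changes their stability.
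\end{proof}

The exponent $2/3$ is sharp for the two analytic kernels. Indeed $T^{2/3+o(1)}$ evaluations estimate $f$ uniformly to within $T^{-1/3}$ \cite{Sto}, after which one can commit to a point of loss $O(T^{-1/3})$. The next theorem gives the exact form of the growth in part (a).

\begin{theorem}[Exact rates]\label{th:rate}
Let $K$ be RBF or rational quadratic, with $\Phi$ and $c^*$ as in table \ref{tab}. Consider the bound
\begin{equation}\label{eq:bound}
N_\eps\le m\exp\big(c\,\Phi(\log(1/\eps))\big)\quad\text{for all }0<\eps\le e^{-3}.
\end{equation}

(a) Let $c>c^*$ and $\alpha>0$. Under (P) or (H) there are an algorithm and a constant $m$ such that (\ref{eq:bound}) holds with probability at least $1-\alpha$. On the same event, if $f$ is slack then $N_\eps=O(\eps^{-n-2}L)$, with a constant depending on $f$.

(b) Let $0<c<c^*$. Under (P) there is a set of objectives of positive probability on which every algorithm almost surely violates (\ref{eq:bound}) for every $m$. Under (H) with $G$ large enough, there is no algorithm and $m$ for which (\ref{eq:bound}) holds with probability at least $2/3$ for every $f$.
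\end{theorem}

\begin{proof}
Part (a) is proved in section \ref{sec:alg} and part (b) in appendix \ref{app:sharp}.
\end{proof}

The constant $4$ can be read in terms of the derivative surrogate of \cite{Shi}. Resolving stability to accuracy $\eps$ takes derivatives up to order $p\approx2L/\log L$. Experiments of loss at most $\eps$ may have a spread of only $O(\eps)$ in the direction that matters. Estimating a $p$th derivative from such a spread takes about $\eps^{-2p}$ samples. The theorem shows that no combination of scales does better.

\begin{corollary}[Last iterate]\label{cor}
For the RBF kernel, consider the bound
\[
\ell_f(x_t)\le m\exp\big(-\sqrt{\lambda\log t\,\log\log t}\big)\quad\text{for all }t\ge3 .
\]
For $0<\lambda<1/8$ and $\alpha>0$, some algorithm and $m$ achieve it with probability at least $1-\alpha$. For $\lambda>1/8$ it is impossible in both senses of theorem \ref{th:rate}(b).
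\end{corollary}

\begin{proof}
The bound implies $N_\eps\le\exp((\frac1{2\lambda}+o(1))L^2/\log L)$, which gives the second claim. The first is proved in section \ref{sec:alg}.
\end{proof}

\subsection{Quantifying What the Posterior Cannot Know}

At a good point, a binding constraint must be nearly in balance. Our lower bounds find a perturbation that upsets this balance and that the experiments hardly see.

\begin{definition}[Balance, leverage]
Let $\U$ be a Borel set of objectives. A function $\Gamma(f,x)$ is a \emph{balance} on $\U$, with constants $C_0$ and $h_0\in(0,1)$, if
\[
f\in\U,\quad\ell_f(x)\le h\le h_0\quad\Longrightarrow\quad|\Gamma(f,x)|\le C_0h .
\]
A function $\ph$ has \emph{leverage} $b>0$ if $\Gamma(g+s\ph,x)-\Gamma(g,x)\ge sb$ whenever $s>0$, $g\in\U$, $g+s\ph\in\U$ and $\ell_g(x)\le h_0$.
\end{definition}

\begin{lemma}\label{lem:key}
Let $f$ have a Gaussian prior with Cameron--Martin norm $\|\cdot\|$, which under (P) is $\|\cdot\|_\HH$. Fix $T$, $\Lambda$ and $\eps\le h_0$. Let $E$ be an event determined by $(f,x_1,\dots,x_T)$ on which:
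\begin{enumerate}
\item $f\in\U$, and fewer than $T/2$ of the first $T$ losses exceed $\eps$;
\item some $\ph$ of leverage $1$ satisfies $\|\ph\|^2+\sigma^{-2}\sum_{t\le T}\ph(x_t)^2\le\Lambda^2$.
\end{enumerate}
Then $\Pr(E)\le C_0\eps\Lambda$.
\end{lemma}

\begin{proof}
Condition on the seed and the first $T$ observations. Let $E'$ be the set of objectives for which $E$ then holds. We may suppose that $E'$ is not empty. Condition 2 refers only to $\U$ and the design, so we may fix one such $\ph$ for all of $E'$.

Suppose that $g$ and $g+s\ph$ lie in $E'$, with $s>0$. By condition 1, some $x_t$ has loss at most $\eps$ for both. Hence
\begin{equation}\label{eq:line}
s\le\Gamma(g+s\ph,x_t)-\Gamma(g,x_t)\le2C_0\eps .
\end{equation}
Adaptive selection does not affect the likelihood. So the posterior is Gaussian, and the squared Cameron--Martin norm of $\ph$ under it is the left side of condition 2. Under the posterior we may therefore write $f=f'+\zeta\ph$, where $\zeta$ is Gaussian, independent of $f'$, and has standard deviation at least $1/\Lambda$ \cite{Boga}. Given $f'$, (\ref{eq:line}) confines $\zeta$ to an interval of length $2C_0\eps$. This has probability at most $2C_0\eps\Lambda/\sqrt{2\pi}\le C_0\eps\Lambda$.
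\end{proof}

Note that in verifying condition 2 we are free to build $\ph$ from the unknown $f$. This is what gives bounds for almost every objective.

\subsection{Connection to Adversarially Robust Optimisation}

The problem of \cite{Bog} is to maximise $\underline f(x)=\min_{|\delta|\le B}f(x+\delta)$. Its loss is $\min\{1,\max_\X\underline f-\underline f(x)\}$ on $\X$, and $1$ outside.

\begin{theorem}\label{th:rob}
For this loss, theorem \ref{th:crit}(a) and the statements about (\ref{eq:bound}) in theorem \ref{th:rate} hold with the same $\Phi$ and $c^*$. If $J<\infty$ and the sample paths are $C^2$, then under (P) there is a set of objectives of positive probability on which every algorithm almost surely fails to converge.
\end{theorem}

\begin{proof}
See section \ref{sec:alg} for the upper bounds and appendix \ref{app:sharp} for the lower bounds.
\end{proof}

\section{Convergent Stable Bayesian Optimisation}\label{sec:alg}

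We first show how to estimate distant values from experiments in a small ball. We then use these estimates in a partitioning algorithm.

\subsection{Probing Stability Locally}

\begin{lemma}\label{lem:ext}
Let $J=\infty$, $|\delta|\le B$ and $r,\eps,\alpha'>0$. Under (P) or (H) there are a finite design in the ball of radius $r$ about $0$ and a linear estimator with the following property. For each $x_0\in\X$, the design translated by $x_0$ estimates $f(x_0+\delta)$ to within $\eps$ with probability at least $1-\alpha'$.

Suppose further that $K$ is RBF or rational quadratic, $c>c^*$, $r$ is a fixed multiple of $\eps$, and $\log(1/\alpha')=O(L)$. Then for small $\eps$ a design of size $\exp(c\Phi(L))$ suffices for every $f$ satisfying (\ref{eq:growth}), with $F$ fixed and $a'$ close enough to $a$.
\end{lemma}

\begin{proof}
See appendix \ref{app:ext}.
\end{proof}

\subsection{The Algorithm}

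Let $\eps_k=e^{-k}$. Choose $\min\{M,B\}\ge d_1\ge d_2\ge\dots>0$ so that, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:mod}
|f(x)-f(y)|\le\eps_k\quad\text{for all $k$ and all }x,y\in\X^+\text{ with }|x-y|\le4d_k .
\end{equation}
This is possible by continuity of the sample paths under (P), and of $K$ under (H). For the two analytic kernels, choose $F$ so that (\ref{eq:growth}) holds with that probability. Cauchy's estimate then bounds the Lipschitz constant of $f$ on $\X^+$, and we take $d_k$ proportional to $\eps_k$.

Use dyadic cubes to form nested partitions $\mathbb P_k$ of $\X$ into $O(d_k^{-n})$ cells of diameter at most $d_k$. For $Q\in\mathbb P_k$ pick $x\in Q$ and put $x_Q=(1-d_k/M)x$. By convexity, the ball of radius $r_0d_k/M\le d_k$ about $x_Q$ lies in $\X$. Call it the ball of $Q$. The cell $Q$, its ball and the balls of all its descendants lie within $4d_k$ of $x_Q$.

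Let $\mathbb D_k\ni0$ be a $d_k$-net of $\{|\delta|\le B\}$ of size $O(d_k^{-n})$. To \emph{probe} $Q\in\mathbb P_k$, use lemma \ref{lem:ext} in the ball of $Q$ to estimate each $f(x_Q+\delta)$, $\delta\in\mathbb D_k$, to within $\eps_k$. Allow each estimate a failure probability $\alpha2^{-k-1}/(|\mathbb P_k||\mathbb D_k|)$. Let $\hat f_Q$ be the estimate at $\delta=0$, and let $\hat\omega_Q$ be the largest absolute difference between $\hat f_Q$ and another estimate.

Call $Q$ \emph{certified} if its parent is certified or $\hat\omega_Q\le A-5\eps_k$. Call it \emph{admissible} if it is certified or $\hat\omega_Q\le A+5\eps_k$. When the parent is certified, the probe is shortened: it computes only $\hat f_Q$, by averaging evaluations at $x_Q$.

\medskip
\noindent\textbf{Algorithm 1.} Probe the cells of $\mathbb P_1$ and make them active. Then repeat:
\begin{enumerate}
\item Select an admissible active cell $Q$ maximising $\hat f_Q+2\eps_k$, where $k$ is the level of $Q$. (If there is none, continue arbitrarily.)
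\item Probe the children of $Q$, and replace $Q$ by them in the active set.
\end{enumerate}

\begin{proof}[Proof of theorems \ref{th:crit}(a) and \ref{th:rate}(a)]
Each cell is probed at most once, so we may assign its noise variables in advance. By a union bound, with probability at least $1-\alpha$ the regularity conditions above hold and all estimates are accurate. Then, for $Q\in\mathbb P_k$ and $x\in\X$ within $4d_k$ of $x_Q$,
\begin{equation}\label{eq:acc}
|f(x)-\hat f_Q|\le2\eps_k,\qquad|\omega_f(x)-\hat\omega_Q|\le5\eps_k ,
\end{equation}
the second whenever $\hat\omega_Q$ is computed.

An active cell containing a stable maximum is therefore admissible, and its index is at least $V_f$. So a selected cell of level $k$ has $\hat f_Q+2\eps_k\ge V_f$. Let $x$ be $x_Q$ or a point evaluated in probing a child of $Q$. By (\ref{eq:acc}), $f(x)\ge V_f-4\eps_k$. Also $\omega_f(x)\le A+10\eps_k$, by (\ref{eq:acc}) applied to $Q$ or to its first certified ancestor. Thus $\ell_f(x)\le10\eps_k$.

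Losses above $\eps$ hence occur only in probes of level at most $L+4$. There are finitely many of these, which proves theorem \ref{th:crit}(a). For the analytic kernels take $c^*<c'<c$. By lemma \ref{lem:ext},
\[
N_\eps\le C+C\sum_{3\le k\le L+4}e^{2nk}e^{c'\Phi(k)}\le me^{c\Phi(L)} .
\]

If $f$ is slack, compactness gives $h\in(0,1)$ such that $\ell_f(x)\le h$ implies $\omega_f(x)\le A-h$. By (\ref{eq:acc}) at $x_Q$, every selected cell with $10\eps_k\le h$ is certified. So all probes beyond some level are shortened. At level $k$ there are $O(e^{nk})$ of them, each using $O(ke^{2k})$ evaluations. This gives $N_\eps=O(\eps^{-n-2}L)$.
\end{proof}

\begin{proof}[Upper bounds in theorem \ref{th:rob} and corollary \ref{cor}]
For the max--min problem, use full probes and treat all cells as admissible. The smallest estimate in the probe of $Q$ is within $3\eps_k$ of $\underline f(x)$ for all $x$ in (\ref{eq:acc}). Use it, plus $3\eps_k$, as the index. The losses in probing the children are then at most $6\eps_k$, and the count is unchanged.

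For the RBF kernel, $c^*$ does not depend on $B$, so lemma \ref{lem:ext} applies with $M+B$ in place of $B$. Work in stages. At stage $k$ use a single ball of level $k$ to estimate $f$ to within $\eps_k$ on a $d_k$-net of $\X^+$, with total failure probability $\alpha2^{-k-1}$. Extend by nearest neighbours to $\hat f$, so that $|\hat f-f|\le2\eps_k$. Maximise $\hat f$ over $\X$ subject to $\omega_{\hat f}\le A+4\eps_k$. The maximiser has loss at most $8\eps_k$, and stage $k+1$ uses the ball of its cell. Stage $k$ then has losses $O(e^{-k})$, and it ends by time $Ce^{c\Phi(k)}$ for any fixed $c>4$. Inverting this relation gives every $\lambda<1/(2c)$.
\end{proof}

\section{Conclusions}

We have characterised the kernels for which stable Bayesian optimisation can converge, and found the optimal rates for the RBF and rational quadratic kernels. With a Mat\'ern kernel and a binding constraint, experiments of loss bounded away from zero must recur forever. With the two analytic kernels they can be phased out, at a quasi-polynomial rate and no faster. This applies to every acquisition function, including those of \cite{Shi}.

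The results are asymptotic in $\eps$ for fixed dimension. They concern the experiments, and do not prevent a good final recommendation at polynomial cost. In practice they suggest reserving a continuing share of the experiments for testing perturbed inputs.

\appendix

\section{Continuation Properties of Isotropic Kernels}\label{app:cont}

We use Levinson's theorem in the following form \cite[chapter VII.A]{Koo}. Let $\nu$ be a finite complex measure on $\R$ with
\[
\int_1^\infty\rho^{-2}\log|\nu|(\{|t|>\rho\})\,d\rho=-\infty .
\]
If the Fourier transform of $\nu$ vanishes on an interval, then $\nu=0$.

\begin{proof}[Proof of lemma \ref{lem:uc}]
(a) Translate the ball to the origin. Let $g$ be the convolution of the function with a smooth mollifier of small support, so that $g$ vanishes near $0$. By Cauchy--Schwarz and monotonicity of $S$,
\[
\int_{|\xi|>\rho}|\hat g(\xi)|\,d\xi\le CS(\rho)^{1/2}.
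\]
For a unit vector $v$, the image of $\hat g(\xi)d\xi$ under $\xi\mapsto\xi\cdot v$ thus satisfies Levinson's condition. Its Fourier transform is $s\mapsto g(sv)$. So $g=0$ on every line through $0$. Now shrink the mollifier.

(b) Let $m_j=\lceil\log(1/S(\sqrt n\,2^{j+1}))\rceil$, which is positive for large $j$. Since $J<\infty$ and $S$ is monotone, $\sum m_j2^{-j}<\infty$. Let $\chi$ be the law of a sum of independent vectors, of which $m_j$ are uniform on $[-e2^{-j},e2^{-j}]^n$ for each $j\ge j_0$. Let $r$ be less than a quarter of the least distance between the three sets. For large $j_0$, $\chi$ is supported in the ball of radius $r$.

If $2^j\le\max_i|\xi_i|<2^{j+1}$ with $j\ge j_0$, then $|\sin t/t|\le1/|t|$ shows that the characteristic function of $\chi$ has modulus at most $e^{-m_j}\le S(|\xi|)$. Let $\ph$ be the convolution of $\chi$ with the difference of the indicators of the $2r$-neighbourhoods of $Z_+$ and $Z_-$. It has the required values, and $\|\ph\|_\HH^2\le C+C\int S(|\xi|)d\xi<\infty$.
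\end{proof}

\begin{proof}[Proof of lemma \ref{lem:an}]
By Fourier inversion, evaluation at a complex point $z$ is a functional on $\HH$ with squared norm
\[
k(z)=\int e^{-2\xi\cdot\im z}S(|\xi|)\,d\xi=\int e^{2t|\im z|^2}d\mu(t).
\]
For the RBF kernel, $k(z)=e^{2|\im z|^2}$. For the rational quadratic kernel, $\mu$ is the gamma law with shape $\beta$ and rate $\theta/2$, so $k(z)=(1-|\im z|^2/a^2)^{-\beta}$ for $|\im z|<a$. This proves the claim under (H).

Under (P), write $f=\sum\zeta_jg_j$ with $(g_j)$ an orthonormal basis of $\HH$ and $\zeta_j$ independent standard normals. We have $\sum|g_j(z)|^2=k(z)$. So the series converges almost surely in the space of holomorphic functions that are square integrable against $e^{-3|z|^2}$ on $\mathbb C^n$ in the first case, and against $(1+|z|)^{-2n}$ on $|\im z|<(a+a')/2$ in the second. The mean value inequality gives (\ref{eq:growth}).
\end{proof}

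We record three standard facts for later use.
\begin{enumerate}
\item[(F1)] For the RBF kernel, the functions $e^{-|x|^2/2}x^{\mathbf i}/\sqrt{\mathbf i!}$, over multi-indices $\mathbf i$, are an orthonormal basis of $\HH$ \cite{SHS}.
\item[(F2)] For the rational quadratic kernel, $\log(1/S(\rho))=(2a+o(1))\rho$ by Laplace's method. If $u$ is holomorphic on $|\im z|<a'$ and $|u(x+iy)|$ is bounded there by a fixed Gaussian function of $x$, then shifting the contour gives $|\hat u(\xi)|\le Ce^{-a'|\xi|}$.
\item[(F3)] Truncating the Fourier transform of a smooth, compactly supported function gives elements of $\HH$. So $\HH$ is dense in $C^0$ and $C^2$ of any closed ball. The support of a centred Gaussian measure is the closure of its Cameron--Martin space \cite{Boga}. Hence non-empty $C^0$-open sets have positive probability under (P), as do $C^2$-open sets when the sample paths are $C^2$.
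\end{enumerate}

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}

By lemma \ref{lem:uc}(a), the functions $K(\cdot,y)$ with $|y|<r$ span a dense subspace of $\HH$. Given $\eta>0$, choose finitely many such $y_j$ and weights $w_j$ with
\[
\Big\|K(\cdot,\delta)-\sum_jw_jK(\cdot,y_j)\Big\|_\HH\le\eta .
\]
By stationarity, $f(x_0+\delta)-\sum w_jf(x_0+y_j)$ has mean square at most $\eta^2$ under (P), and modulus at most $G\eta$ under (H). Take $\eta$ small and average enough evaluations at each point. Chebyshev's inequality gives the first claim.

For the second claim write $\delta=s_0v$, with $|v|=1$ and $0\le s_0\le B$. We may assume $r\le B$.

\emph{RBF kernel.} Let $g(s)=f(x_0+sv)$. By (\ref{eq:growth}) and Cauchy's estimate on circles of radius $\sqrt p$, we have $|g^{(p)}|/p!\le C^pp^{-p/2}$ on $[0,B]$. Lagrange interpolation at the nodes $jr/p$, $0\le j<p$, therefore has error at most $(CB)^pp^{-p/2}$ at $s_0$. This is at most $\eps/2$ for some $p=(2+o(1))L/\log L$.

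\emph{Rational quadratic kernel.} Let $g(s)=e^{-s^2}f(x_0+sv)$, which is bounded on the strip $|\im s|<a'$. The map $u(s)=\tanh(\pi s/4a')$ sends this strip conformally onto the unit disc. Interpolate $g\circ u^{-1}$ at the nodes $ju(r)/p$, $0\le j<p$, which correspond to points of $[0,r]$. By Hermite's contour formula, the error at $u(s_0)$ is at most
\[
C\Big(\frac{u(B)}{1-u(r)}\Big)^p .
\]
The resulting error in $f(x_0+\delta)$ is at most $\eps/2$ for some $p=(1+o(1))L/\log(1/u(B))$.

In both cases the estimator is a combination of $p$ values of $f$, with weights at most $(Cp/r)^p$. By Chebyshev's inequality, averaging $\lceil4\sigma^2p(Cp/r)^{2p}/(\eps^2\alpha')\rceil$ evaluations per node keeps the noise below $\eps/2$ with probability $1-\alpha'$. The design has size $\exp((2+o(1))pL)$. For the RBF kernel the exponent is $(4+o(1))L^2/\log L$. For the rational quadratic kernel it is $(2+o(1))L^2/\log\coth(\pi B/4a')$, whose coefficient tends to $c^*$ as $a'\uparrow a$. \qed

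\section{Proofs of Theorems \ref{th:crit}(b) and \ref{th:poly}}\label{app:bind}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:class}
The binding objectives form a countable union of Borel sets $\U$, each with constants $C_0$ and $h_0\in(0,1)$, such that:

(i) If $f\in\U$ and $\ell_f(x)\le h\le h_0$, then $|f(x)-V_f|\le C_0h$ and $|\omega_f(x)-A|\le C_0h$. In particular $\Gamma(f,x)=\omega_f(x)-A$ is a balance.

(ii) For any one $f\in\U$, put
\[
Z_0=\{y\in\X^+:|f(y)-V_f|\le A/4\},\qquad Z_\pm=\{y\in\X^+:\pm(f(y)-V_f)\ge3A/4\}.
\]
Then $g\in\U$ and $\ell_g(x)\le h_0$ imply $x\in Z_0$. If $\pm(\ph(y)-\ph(x))\ge1$ for all $x\in Z_0$ and $y\in Z_\pm$, then $\ph$ has leverage $1$.
\end{lemma}

\begin{proof}
For a binding $f$ there is an integer $D\ge1$ such that, for $0<h\le1/D$,
\[
V_f(A-h)\le V_f-h/D,\qquad V_f(A+h)\le V_f+Dh .
\]
Let $\ell_f(x)\le h$ with $0<h\le1/(2D^2)$. Then $\omega_f(x)\le A+h$, so $V_f-h\le f(x)\le V_f+Dh$. If $\omega_f(x)\le A-2Dh$, then $f(x)\le V_f-2h$, which is false. So (i) holds with $C_0=2D$. Decrease $h_0$ so that $C_0h_0\le A/16$.

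By separability, split the objectives with a given $D$ into countably many sets in which any two members satisfy $\max_{\X^+}|f-g|\le A/16$ and $|V_f-V_g|\le A/16$. These may be taken Borel, because $V_f(A')$ is upper semicontinuous in $f$ and monotone in $A'$.

Let $g\in\U$ and $\ell_g(x)\le h_0$. Choose $y$ within $B$ of $x$, and a sign, with $\omega_g(x)=\pm(g(y)-g(x))$. By (i), $|g(x)-V_g|\le A/16$ and $\pm(g(y)-V_g)\ge7A/8$. So $x\in Z_0$ and $y\in Z_\pm$. Finally,
\[
\omega_{g+s\ph}(x)\ge\omega_g(x)\pm s(\ph(y)-\ph(x))\ge\omega_g(x)+s.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pow}
Let $K$ be RBF or rational quadratic. Fix a set $\U$ from lemma \ref{lem:class}, an odd $k\ge1$, $\gamma>0$ and $F$, and take $a'$ close enough to $a$, depending on $\gamma$. For every $f\in\U$ satisfying (\ref{eq:growth}) and every $0<\tau\le1/4$, there is $\ph\in\HH$ of leverage $1$ with
\[
\|\ph\|_\HH\le C\tau^{-\gamma},\qquad|\ph(x)|\le C\ell_f(x)^k+\tau\quad(x\in\X^+).
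\]
The constant does not depend on $f$ or $\tau$.
\end{lemma}

\begin{proof}
Choose $R$ with $e^{-|x|^2/R^2}\ge0.9$ on $\X^+$, and let
\[
u(x)=e^{-|x|^2/R^2}\big(4(f(x)-V_f)/A\big)^k .
\]
Then $|u|\le1$ on $Z_0$ and $\pm u\ge2.7$ on $Z_\pm$. Also $|u|\le C\ell_f^k$ on $\X^+$. This follows from lemma \ref{lem:class}(i) where $\ell_f\le h_0$, and from boundedness of $u$ elsewhere. It thus suffices to approximate $u$ to within $\tau$ on $\X^+$ by a function of norm at most $C\tau^{-\gamma}$.

\emph{RBF kernel.} The function $e^{|x|^2/2}u(x)=\sum u_{\mathbf i}x^{\mathbf i}$ has an entire extension bounded by $Ce^{C|z|^2}$. Cauchy's estimate on the polydisc with radii $\sqrt{i_1},\dots,\sqrt{i_n}$ gives $|u_{\mathbf i}|\le C^{q+1}/\sqrt{\mathbf i!}$, where $q$ is the degree of $\mathbf i$. Keep the terms of degree below $p$ and multiply by $e^{-|x|^2/2}$. By (F1) the result has norm at most $C^p$. Since $\mathbf i!\ge q!/n^q$, its error on $\X^+$ is at most $C^p/\sqrt{p!}$. We may take $p=o(\log(1/\tau))$, so the norm is $\tau^{-o(1)}$.

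\emph{Rational quadratic kernel.} Let $a'=a-\eta$. By (F2), $|\hat u(\xi)|\le Ce^{-a'|\xi|}$ and $1/S(\rho)\le Ce^{(2a+\eta)\rho}$. Restrict $\hat u$ to $|\xi|\le W$. The uniform error is at most $Ce^{-(a-2\eta)W}$ and the norm is at most $Ce^{2\eta W}$. Choose $W$ to make the error at most $\tau$, and $\eta$ so that $0<2\eta/(a-2\eta)\le\gamma$.
\end{proof}

\subsection{Main Proofs}

\begin{proof}[Proof of theorem \ref{th:crit}(b)]
Fix a non-empty $\U$ from lemma \ref{lem:class}, and form $Z_0,Z_\pm$ from one of its members. Lemma \ref{lem:uc}(b) gives a fixed $\ph\in\HH$ of leverage $1$ with $|\ph|\le1$. It vanishes at every point that has loss at most $h_0$ for some member of $\U$.

Fix $m$. Let $E_T$ be the event that $f\in\U$, at most $m$ of the first $T$ losses exceed $h_0$, and fewer than $T/2$ exceed $\eps$. Lemma \ref{lem:key} gives
\[
\Pr(E_T)\le C_0\eps\,(\|\ph\|_\HH^2+m/\sigma^2)^{1/2}.
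\]
If $f\in\U$, $N_{h_0}\le m$ and the algorithm converges, then $E_T$ holds for all large $T$. By Fatou's lemma this event obeys the same bound. As $\eps$ is arbitrary, it is null. Now take the union over $m$ and $\U$.

Next we show that binding objectives have positive probability, for every kernel. Let $f_0$ be continuous and supported in a ball $Y\subset\X$ of diameter below $B$, with minimum $-2A/3$ and maximum $2A/3$. Let $|f-f_0|<A/32$ on $\X^+$, and let $|A'-A|\le A/32$. The minimum $f_{\min}$ of $f$ on $\X^+$ is attained in $Y$, and $f_{\min}+A'$ is within $A/16$ of $A/3$. Outside $Y$ we have $f<f_{\min}+A'$. Inside $Y$ we have $\omega_f\ge f-f_{\min}$. Some point of $Y$ has $f=f_{\min}+A'$, and there $\omega_f=A'$, because its upward variation is below $A/2$. Hence $V_f(A')=f_{\min}+A'$, and $f$ is binding. By (F3) this open set has positive probability.

For (H), note that this open set can itself serve as $\U$ in lemma \ref{lem:class}. By (F3) it contains some $f_1\in\HH$. Let $G>\|f_1\|_\HH$. Repeat the first argument with the Gaussian prior $f_1+\zeta\ph$, $\zeta\sim\mathcal N(0,1)$, under which $\ph$ has Cameron--Martin norm $1$. For almost every small $s$, the algorithm then converges with probability zero on $f_1+s\ph$, which has norm at most $G$.
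\end{proof}

\begin{proof}[Proof of theorem \ref{th:poly}]
(a) Fix positive integers $m,q$, a set $\U$ and a constant $F$. By countability and lemma \ref{lem:an}, it suffices to show that the following event is null: $f\in\U$, (\ref{eq:growth}) holds, and $N_h\le mh^{-q}$ for all $h\in(0,1)$.

For small $\eps$ put $T=\lceil3m\eps^{-q}\rceil$. Let $E$ be the larger event in which only the first $T$ experiments are counted. On $E$, fewer than $T/2$ losses exceed $\eps$. Apply lemma \ref{lem:pow} with an odd $k>q$, $\gamma=1/q$ and $\tau=T^{-1/2}$. Then $\|\ph\|_\HH\le C\eps^{-1/2}$. Grouping the losses dyadically,
\[
\sum_{t\le T}\ph(x_t)^2\le C\sum_{j\ge0}m2^{(j+1)q}2^{-2kj}+2T\tau^2\le C .
\]
Lemma \ref{lem:key} gives $\Pr(E)\le C\eps^{1/2}$. Let $\eps\to0$.

(b) We may assume $R_T\ge\sqrt T$. It suffices to treat one $\U$ and, for the analytic kernels, one $F$, since finitely many such classes cover all but an arbitrarily small part of the binding event. Put $\eps=3R_T/T$. If the losses sum to at most $R_T$, then at most $T/3$ of them exceed $\eps$.

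If $J<\infty$, use the fixed $\ph$ of the previous proof, which satisfies $|\ph|\le\ell_f/h_0$. Otherwise use lemma \ref{lem:pow} with $k=1$, $\gamma=1/2$ and $\tau=T^{-1/2}$. Since $\ell_f^2\le\ell_f$, in both cases we may take $\Lambda^2=CR_T$. Lemma \ref{lem:key} bounds the probability by $CR_T^{3/2}/T\to0$.
\end{proof}

\section{Proofs of Theorems \ref{th:rate}(b) and \ref{th:rob}}\label{app:sharp}

\subsection{Preliminary Results}

We need an open set of objectives whose good points lie in a thin slab. All $C^2$ norms of objectives are taken on a fixed, sufficiently large ball.

We use a standard consequence of the implicit function theorem. Suppose that, for $x$ in a compact set, $\delta\mapsto f_0(x+\delta)$ has a unique maximiser over $|\delta|\le B$. Suppose that it lies on the sphere, with positive outward derivative and negative definite Hessian along the sphere. Call this a \emph{non-degenerate contact}. Then the same holds for all $f$ that are $C^2$-close to $f_0$. The maximiser $\delta_f(x)$ is $C^1$ in $x$, and the maximum value has gradient $\nabla f(x+\delta_f(x))$. So the maximum value is $C^2$ in $x$, and depends continuously on $f$ in $C^2$. The same applies to minima, and to extrema over a neighbourhood of the contact in the ball.

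\begin{lemma}\label{lem:slab}
For either the stable or the max--min loss, and any small $\eta>0$, there is a non-empty $C^2$-open set $\U$ with a balance $\Gamma$ and constants $C_0,h_0$ such that:

(i) Each $f\in\U$ has a point $x_f$ and a unit vector $v_f$, with $|x_f|\le\eta$ and $|v_f-e_1|\le\eta$, for which
\[
\ell_f(x)\le h\le h_0\quad\Longrightarrow\quad|x|\le\eta\ \text{ and }\ |v_f\cdot(x-x_f)|\le C_0h .
\]

(ii) If $\pm(\ph(y)-\ph(x))\ge b>0$ whenever $|x|\le\eta$ and $|y\mp Be_1|\le2\eta$, then $\ph$ has leverage $b$.
\end{lemma}

\begin{proof}
In this proof $x_1$ denotes the first coordinate. If $n=1$, omit $x'$.

\emph{Stable loss.} Work on the cylinder $Y=\{|x_1|\le M,\,|x'|\le M\}\supset\X$, and let
\[
f_\lambda(x)=\frac{Ae^{x_1}}{e^B-1}-\lambda|x'|^2 .
\]
For $\lambda=0$ the upward variation strictly exceeds the downward variation. It has a non-degenerate contact at $Be_1$, and $\omega_{f_0}=Ae^{x_1}$. So $\omega_{f_\lambda}(x)$ is smooth in $(x,\lambda)$ for small $\lambda$. Its $\lambda$-derivative at $0$ vanishes, because the shift by $Be_1$ does not change $|x'|^2$. Hence $\omega_{f_\lambda}=Ae^{x_1}+O(\lambda^2)$ in $C^2(Y)$.

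For $f$ near $f_0$ and $A'$ near $A$, solve $\omega_f(x)=A'$ as $x_1=\psi_f(x',A')$. Put $W_f(x',A')=f(\psi_f(x',A'),x')$. Then
\[
W_{f_\lambda}(x',A')=\frac{A'}{e^B-1}-\lambda|x'|^2+O(\lambda^2)\quad\text{in }C^2 .
\]
This is strongly concave in $x'$, with maximiser $x'=O(\lambda)$. Fix a small $\lambda>0$, and let $\U$ be a small $C^2$ ball about $f_\lambda$. Uniformly over $f\in\U$ and $A'$ near $A$:
\begin{itemize}
\item $\partial_1f$, $\partial_1\omega_f$ and $\partial_{A'}W_f$ are bounded above and below by positive constants;
\item $W_f(\cdot,A')$ is strongly concave, and its maximiser corresponds to a point of $\X$ within $\eta/2$ of the origin;
\item $\omega_f$ is attained by an upward variation, at a $\delta$ within $\eta$ of $Be_1$.
\end{itemize}
It follows that $V_f(A')=\max_{x'}W_f(x',A')$. Its difference quotients are bounded above and below by positive constants. So lemma \ref{lem:class}(i) holds with uniform constants, and $\Gamma=\omega_f-A$ is a balance.

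Let $x_f$ be the stable maximum, and $v_f$ the direction of $\nabla f(x_f)$. For small $\lambda$ and $\U$ we have $|v_f-e_1|\le\eta$. Let $\ell_f(x)\le h\le h_0$. Then $f(x)=W_f(x',\omega_f(x))$ and $|\omega_f(x)-A|\le Ch$, so $W_f(x',A)\ge V_f-Ch$. Strong concavity and the Lipschitz property of $\psi_f$ give $|x-x_f|^2\le Ch$. By Taylor's theorem,
\[
|\nabla f(x_f)\cdot(x-x_f)|\le|f(x)-V_f|+C|x-x_f|^2\le Ch .
\]
This proves (i) after decreasing $h_0$. For (ii), evaluate $g+s\ph$ at the contact of $g$, as in lemma \ref{lem:class}.

\emph{Max--min loss.} Let $\U$ be a small $C^2$ ball about $f_0(x)=-x_1^2-\frac12|x'|^2$. For $f\in\U$, the function $\underline f$ is a minimum of uniformly strongly concave functions. So it has a unique maximiser $x_f$ on $\X$, and $\ell_f(x)\le h<1$ implies $|x-x_f|^2\le Ch$. By symmetry $x_{f_0}=0$, so $x_f$ is near $0$.

At $x=0$ the minimum of $f_0(x+\delta)$ is attained exactly at the two non-degenerate contacts $\pm Be_1$. Define
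\[
m_\pm(f,x)=\min\{f(x+\delta):|\delta|\le B,\ |\delta\mp Be_1|\le\eta\}.
\]
For $f\in\U$ and $x$ near $0$ we have $\underline f=\min\{m_+,m_-\}$. The functions $m_\pm$ are uniformly $C^2$, with gradients near $\mp2Be_1$. The point $x_f$ is an interior maximiser and neither gradient vanishes. So $m_+=m_-$ at $x_f$, and the gradients there are opposite: $\nabla m_\pm=\mp\lambda_\pm v_f$, with $\lambda_\pm$ near $2B$ and $v_f$ a unit vector near $e_1$. If $\ell_f(x)\le h\le h_0$, then for both signs
\[
-h\le m_\pm(f,x)-\underline f(x_f)=\mp\lambda_\pm v_f\cdot(x-x_f)+O(h).
\]
This gives (i), and shows that $\Gamma=m_+-m_-$ is a balance. In (ii), adding $s\ph$ changes $m_+$ by at least $s(\ph(x)+b)$ and $m_-$ by at most $s(\ph(x)-b)$. So $\Gamma$ increases by at least $2sb$.
\end{proof}

\subsection{Main Proofs}

\begin{proof}[Proof of theorem \ref{th:rate}(b), for both losses]
Fix $c<c'<c^*$ and put $B_\eta=B-(B+3)\eta$. Take $\eta$ small, with $2\eta<B_\eta$. For the RBF kernel let $u(s)=s$. For the rational quadratic kernel let $u(s)=\tanh(\pi s/4a'')$, with $a''>a$. In that case, since $c'<c^*$, we can choose $a''$ and $\eta$ so that
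\begin{equation}\label{eq:choice}
\tfrac{c'}{2}\log(1/u(B_\eta))<1 .
\end{equation}
Let $\U$ be given by lemma \ref{lem:slab}. It has positive probability by (F3).

Fix $m\ge1$. For a large integer $L$, put $\eps=e^{-L}$ and $T=\lceil3me^{c\Phi(L)}\rceil$. Let $p$ be the least odd integer with $p\ge c'\Phi(L)/(2L)$. Let $E$ be the event that $f\in\U$ and the first $T$ experiments obey (\ref{eq:bound}). On $E$, fewer than $T/2$ losses exceed $\eps$. Define
\[
\ph(x)=u\big(v_f\cdot(x-x_f)\big)^p\,e^{-|x-x_f|^2/2}.
\]

\emph{Norm.} For the RBF kernel, $\|\ph\|_\HH=\sqrt{p!}$, by (F1) and invariance under rigid motions. For the rational quadratic kernel, $|u|<1$ on the strip $|\im s|<a''$. So (F2) gives $|\hat\ph(\xi)|\le Ce^{-a''|\xi|}$ and $\|\ph\|_\HH\le C$, uniformly in $p$ and $f$.

\emph{Leverage.} If $|x|\le\eta$, then $|v_f\cdot(x-x_f)|\le2\eta$. If $|y\mp Be_1|\le2\eta$, then $\pm v_f\cdot(y-x_f)\ge B_\eta$. By lemma \ref{lem:slab}(ii), for large $p$ the function $\ph$ has leverage
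\[
b=e^{-(B+3\eta)^2/2}u(B_\eta)^p-u(2\eta)^p\ge C^{-1}u(B_\eta)^p .
\]

\emph{Size on the design.} Fix $j_0\ge3$ with
\[
e^{-j_0}\le h_0\qquad\text{and}\qquad\sum_{j>j_0}C_0e^{1-(1-c/c')j}\le1 .
\]
On $E$, a bounded number of experiments have loss above $e^{-j_0}$. Each contributes at most $\|\ph\|_\HH^2$ to $\sum_{t\le T}\ph(x_t)^2$. At every other experiment, $|\ph(x_t)|\le(C_0\ell_f(x_t))^p$, by lemma \ref{lem:slab}(i). (We enlarge $C_0$ beforehand to absorb the Lipschitz constant of $u$.)

For $j_0<j\le L$, at most $me^{c\Phi(j)}$ losses lie in $(e^{-j},e^{1-j}]$. At most $T\le4me^{c\Phi(L)}$ lie in $[0,e^{-L}]$. The ratio $\Phi(j)/j$ is increasing for $j\ge3$, so $c\Phi(j)\le2pj\,c/c'$ for $3\le j\le L$. These experiments therefore contribute at most
\[
5m\sum_{j=j_0+1}^{L}e^{c\Phi(j)}(C_0e^{1-j})^{2p}
\le5m\sum_{j>j_0}\big(C_0e^{1-(1-c/c')j}\big)^{2p}\le5m .
\]

\emph{Conclusion under (P).} Lemma \ref{lem:key} applies to $\ph/b$, with $\Lambda\le C(1+\sup_{f\in\U}\|\ph\|_\HH)\,u(B_\eta)^{-p}$. For the RBF kernel,
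\[
\log\Lambda\le\tfrac12p\log p+O(p)=(c'/4+o(1))L .
\]
For the rational quadratic kernel,
\[
\log\Lambda\le\tfrac{c'}2L\log(1/u(B_\eta))+O(1).
\]
By $c'<4$ and (\ref{eq:choice}) respectively, $\eps\Lambda\to0$ as $L\to\infty$. So the event that $f\in\U$ and (\ref{eq:bound}) holds is null. Take the union over integers $m$.

\emph{Conclusion under (H).} By (F3), fix $f\in\U\cap\HH$, and let $G>\|f\|_\HH$. Suppose that some algorithm achieves (\ref{eq:bound}) with probability at least $2/3$ throughout the ball of radius $G$. Put $g=f+3C_0\eps\ph/b$. Then $\|g-f\|_\HH\le3C_0\eps\Lambda\to0$, so for large $L$ the function $g$ lies in that ball and in $\U$.

Let $E_f$ and $E_g$ be the events that the first $T$ experiments obey (\ref{eq:bound}) for the losses $\ell_f$ and $\ell_g$. They are disjoint by (\ref{eq:line}), so $\Pr_g(E_f)\le1/3$. Stop the algorithm at time $T$, or just before an experiment that would violate (\ref{eq:bound}) for $\ell_f$. The stopped record determines $E_f$. The design estimate above holds on every stopped path, so the Kullback--Leibler divergence between its laws under $f$ and $g$ is
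\[
\frac1{2\sigma^2}\,\mathrm E_f\sum_t\big(g(x_t)-f(x_t)\big)^2\le\tfrac12(3C_0\eps\Lambda)^2\to0 .
\]
Pinsker's inequality gives $\Pr_g(E_f)\ge2/3-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:rob}]
Only the case $J<\infty$ remains. Take $\U$ from lemma \ref{lem:slab} for the max--min loss, with $3\eta<B$. It has positive probability by (F3). Apply lemma \ref{lem:uc}(b) to $Z_0=\{|x|\le\eta\}$ and $Z_\pm=\{|y\mp Be_1|\le2\eta\}$. The resulting $\ph$ has leverage $1$, and vanishes at every point of loss at most $h_0$ for a member of $\U$. The argument with the events $E_T$ in the proof of theorem \ref{th:crit}(b) now applies unchanged.
\end{proof}

\end{document}
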